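\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{\bf The Approximability of Minimum Subsidy in\\ Envy-Free House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When each of $n$ agents is to receive one of $m$ houses, envy can always be eliminated by paying subsidies, but minimizing the total subsidy is NP-hard.
We show that the minimum can be approximated in polynomial time within a factor of $O(n/\log n)$, and that no polynomial-time algorithm achieves a factor of $o(n/\log n)$ unless the randomized Exponential Time Hypothesis fails.
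Assuming only P $\ne$ NP, we rule out a factor of $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$, even if all utilities lie in $\{0,1,2,3\}$ and $m\le(1+\varepsilon)n$.
\end{abstract}

\section{Introduction}

In the house allocation problem, each of $n$ agents must be given one of $m\ge n$ houses, and no house may be shared \citep{hylland1979}.
The allocation is \emph{envy-free} if every agent likes her house at least as much as the house of anyone else.
Houses that remain empty cause no envy, so the choice of which houses to use matters.
\citet{gan2019} showed how to find an envy-free allocation in polynomial time whenever there is one.
When there is none, one may try to make as many agents as possible envy-free, a problem whose hardness was established by \citet{kamiyama2021}.

Another remedy is to compensate the agents with money.
A large enough \emph{subsidy} always eliminates envy \citep{halpern2019}, but \citet[Theorem~3.1]{choo2024} proved that minimizing the total subsidy is NP-hard.
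They left open how well the minimum can be approximated.
Recently, \citet{dai2026} showed that NP-hardness persists for binary utilities.
Their reduction is from \textsc{Minimum $k$-Union}, and from it they derive an inapproximability factor of about $n^{1/4}$ under an average-case assumption, the Dense versus Random conjecture for hypergraphs.
To our knowledge, this is the largest factor in the literature, and no multiplicative guarantee is known for general utilities.
What is the best ratio that an efficient algorithm can achieve?

We answer this question under the randomized Exponential Time Hypothesis (ETH): the best ratio has order $n/\log n$.
For arbitrary utilities, we give a deterministic polynomial-time algorithm with ratio $O(n/\log n)$ (Theorem~\ref{thm:algorithm}), and we show that a ratio of $o(n/\log n)$ would contradict the hypothesis (Theorem~\ref{thm:eth}).
The two bounds continue to match when more time is allowed.
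For fixed rational $\beta\in(0,1]$, a ratio of $O(n^{1-\beta})$ is attainable in time $2^{O(n^\beta)}$ times a polynomial, and under the same hypothesis the exponent cannot be reduced to $o(n^\beta)$.

We also strengthen the theorem of Choo et al.\ without any assumption beyond P $\ne$ NP.
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to tell whether a subsidy of $n^\varepsilon$ suffices or a subsidy of $(1-\varepsilon)n$ is necessary, even if all utilities lie in $\{0,1,2,3\}$ and $m\le(1+\varepsilon)n$ (Theorem~\ref{thm:np}).
Hence approximation within $n^{1-\varepsilon}$ is NP-hard.
Neither of our lower bounds covers binary utilities.

Our proofs draw on two bodies of earlier work.
\begin{itemize}
\item Both lower bounds use ideas developed for finding a satisfying input of minimum weight for a \emph{monotone function}.
Creating a gap with dispersers is due to \citet{umans1999}; see also \citet{tashma2007}.
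Trying every function in a perfect hash family, so as to isolate a genuine solution inside an approximate one, is due to \citet{marx2013}; see \citet{guruswami2026} for recent parameterized results.
For the NP-hardness result, we also compose a circuit with itself, as in \citet{alekhnovich2001}, and prune lists of partial strings in a way that resembles the recursive decoding of \citet{ngo2011}.
The subpolynomial gap that \citet{dinur2004} obtained for monotone formulas is too small for our purpose, so we prove the gap that we need.

\item On the \emph{algorithmic} side, the minimum subsidy can be computed exactly when $m-n$ is constant or utilities are identical \citep{choo2024}, and when there are two types of agents, or boundedly many types with binary utilities \citep{dai2026}.
\citet{teh2026} studied houses that arrive online.
Our algorithm extends the elimination procedure of \citet{gan2019} to subsidies.
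It trades time for accuracy by grouping, a familiar device in exponential-time approximation \citep{cygan2009}.
\end{itemize}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and take logarithms to base $2$.
An \emph{instance} consists of a set $N=[n]$ of $n\ge2$ agents, a set $H$ of $m\ge n$ houses, and a nonnegative rational utility $u_i(h)$, written in binary, for each $i\in N$ and $h\in H$.
An \emph{allocation} $\mathbf a=(a_1,\dots,a_n)$ gives distinct houses to the agents.
An \emph{outcome} $(\mathbf a,\mathbf s)$ additionally pays each agent $i$ a subsidy $s_i\ge0$.
We call $u_i(a_i)+s_i$ the \emph{payoff} of agent $i$, and say that house $a_i$ \emph{carries} the subsidy $s_i$.

\begin{definition}
For $\eta\ge0$, an outcome $(\mathbf a,\mathbf s)$ is \emph{$\eta$-envy-free} if $u_i(a_i)+s_i\ge u_i(a_j)+s_j-\eta$ for all $i,j\in N$.
It is \emph{envy-free} if this holds with $\eta=0$.
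\end{definition}

The following result shows in particular that envy-free outcomes exist.

\begin{lemma}[{\citealp[Theorems~1 and~2]{halpern2019}}]\label{lem:hs}
Suppose that $\mathbf a$ maximizes $\sum_i u_i(a_i)$ among the allocations that use the same $n$ houses.
In the complete directed graph on $N$, give arc $(i,j)$ the weight $u_i(a_j)-u_i(a_i)$, and let $s_i$ be the maximum weight of a simple path starting at $i$, possibly with no arcs.
Then $(\mathbf a,\mathbf s)$ is envy-free, and $\mathbf s$ can be computed in polynomial time.
\end{lemma}

Let $\OPT$ denote the minimum of $\sum_i s_i$ over all envy-free outcomes.
An algorithm has \emph{ratio} $\alpha(n)$ if it returns an envy-free outcome with total subsidy at most $\alpha(n)\cdot\OPT$; a randomized algorithm must do so with probability at least $2/3$.

The \emph{randomized ETH} is the bounded-error version of the hypothesis of \citet{impagliazzo2001}.
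It asserts that for some $\theta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ variables in time $O(2^{\theta\nu})$ with error probability at most $1/3$.
We assume that formulas have at least one clause and no repeated clauses.
By adding unused variables, we may take $\nu$ to be larger than, and divisible by, any given constant.

\section{Hardness of Approximation}

We begin with the tight lower bound, and then turn to what can be shown from P $\ne$ NP alone.

\subsection{A Tight Bound under the Randomized ETH}

\begin{theorem}\label{thm:eth}
Assume the randomized ETH. The following statements hold even for randomized algorithms.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm has ratio $o(n/\log n)$.
\item[(b)] For any fixed rational $\beta\in(0,1]$, no algorithm with ratio $O(n^{1-\beta})$ runs in time $2^{o(n^\beta)}$ times a polynomial in the input length.
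\end{enumerate}
\end{theorem}

Both parts follow from one reduction.
It produces many houses, but keeps the number of agents within a constant factor of the subsidy that an unsatisfiable formula forces.

\begin{proposition}\label{prop:eth}
Fix an integer $k\ge4$.
Let $\varphi$ be a 3-CNF formula with $\nu$ variables, where $k^2$ divides $\nu$, and let $q$ be a power of two with $4\le q\le2^{\nu/k^2}$.
In randomized time $O(2^{7\nu/k})$, one can either correctly declare $\varphi$ unsatisfiable, or construct an instance with $q\le n<k^4q/4$ such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, then $\OPT\le2\nu$;
\item if $\varphi$ is unsatisfiable, then $\OPT\ge q/2$ with probability at least $7/8$.
\end{itemize}
\end{proposition}

\begin{proof}
Split the variables into $k$ blocks of equal size.
Let $\Sigma=\{0,1\}^{\nu/k}$ be the set of assignments to one block, and put $Q=2^{\nu/k^2}$, so that $|\Sigma|=Q^k$ and $q\le Q$.

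We make two kinds of random choices, all independent and uniform.
For each $w\in\Sigma$, draw $\nu/k+2$ elements of $[q]$ with replacement, and let $\Gamma(w)$ be the set of elements drawn.
Also draw functions $f_1,\dots,f_{kq}\colon\Sigma\to[Q^3]$.
For $X\subseteq[q]$, write $L(X)=\{w\in\Sigma:\Gamma(w)\subseteq X\}$.
Consider the following properties.
\begin{enumerate}
\item[(P1)] If $X\subseteq[q]$ and $|X|\le q/2$, then $|L(X)|<q$.
\item[(P2)] For every subset of $\Sigma$ of size at most $q$, some $f_j$ is injective on that subset.
\end{enumerate}
By a union bound over $X$ and over sets of $q$ strings, (P1) fails with probability at most
\[
2^q\cdot2^{q\nu/k}\cdot2^{-q(\nu/k+2)}=2^{-q}.
\]
A single $f_j$ fails to be injective on a given set of $q$ strings with probability at most $\binom q2/Q^3\le1/(2Q)$.
Hence (P2) fails with probability at most $Q^{kq}(2Q)^{-kq}=2^{-kq}$.
Both properties therefore hold with probability at least $7/8$.

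A \emph{triple} is a three-element set $\tau\subseteq[k]$.
Call $y=(y_b)_{b\in\tau}\in\Sigma^\tau$ \emph{valid} if it satisfies every clause whose variables all lie in the blocks of $\tau$.
If some triple has no valid assignment, we declare $\varphi$ unsatisfiable.
Otherwise, we create the following houses.
\begin{itemize}
\item \textbf{Option houses.}
There is a house $o=(j,\tau,T,y)$ for every $j\in[kq]$, triple $\tau$, vector $T\in[Q^3]^k$, and valid $y\in\Sigma^\tau$ such that $f_j(y_b)=T_b$ for all $b\in\tau$.
We say that $o$ belongs to \emph{group} $j$, and put $\Gamma(o)=\bigcup_{b\in\tau}\Gamma(y_b)$.
Number the vectors in $[Q^3]^k$ starting from $1$; the \emph{level} $\ell(o)$ is the number of $T$.
Let $P$ be the number of option houses, and give them arbitrary distinct \emph{ranks} $\rho(o)\in[P]$.
\item \textbf{Top and default houses.}
For each $x\in[q]$, there are two top houses and two default houses.
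\end{itemize}
The agents are as follows. All unspecified utilities are $0$.
\begin{itemize}
\item \textbf{Checkers.}
For each $j\in[kq]$ and each triple $\tau$, there is a checker $(j,\tau)$, who \emph{owns} the option houses of the form $(j,\tau,\cdot,\cdot)$.
Her utility for an option house $o$ is $q\,(Pz+\rho(o))$, where
\[
z=\begin{cases}
2\ell(o)+1&\text{if she owns $o$;}\\
2\ell(o)&\text{if $o$ belongs to group $j$ but she does not own it;}\\
0&\text{if $o$ belongs to another group.}
\end{cases}
\]
Thus she orders the option houses first by $z$ and then by rank, and her utilities for them are distinct positive multiples of $q$.
\item \textbf{Twins.}
For each $x\in[q]$, there are two twins with the same utilities.
They value the two top houses of $x$ at $q(P+1)$ and $q(P+1)+1$, the default houses of $x$ at $1$, and each option house $o$ with $x\in\Gamma(o)$ at $q\rho(o)$.
\end{itemize}
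We have $n=\bigl(2+k\binom k3\bigr)q$, so $4q<n<k^4q/4$.
Every checker owns a house, so $m\ge n$.
Since $P\le k^4Q^{6k+1}$, there are $O(Q^{6k+2})$ utilities, each with $O(\nu)$ bits.
The construction takes time $Q^{6k+2}\nu^{O(1)}=O(2^{7\nu/k})$.

\medskip
\emph{Completeness.}
Suppose that $(w_1,\dots,w_k)\in\Sigma^k$ satisfies $\varphi$, and let $X=\bigcup_b\Gamma(w_b)$.
Give checker $(j,\tau)$ the house
\[
\bigl(j,\ \tau,\ (f_j(w_1),\dots,f_j(w_k)),\ (w_b)_{b\in\tau}\bigr).
\]
For $x\in X$, give the twins of $x$ their top houses, and pay $1$ to the twin with the worse one.
For $x\notin X$, give the twins their default houses.
No other subsidy is paid, so the total is $|X|\le k(\nu/k+2)\le2\nu$.

The allocated houses of any one group have the same level.
Each checker therefore prefers her house to all other allocated option houses, and any other house is worth at most $1$ to her with its subsidy.
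A twin of $x\in X$ has payoff $q(P+1)+1$, and no house with its subsidy is worth more to her.
A twin of $x\notin X$ has payoff $1$, and has utility $0$ for every allocated house except the two default houses of $x$, which carry no subsidy.
The outcome is thus envy-free.

\medskip
\emph{Soundness.}
Assume (P1) and (P2), and consider an envy-free outcome with total subsidy less than $q/2$.
We show that $\varphi$ is satisfiable.
Since every subsidy is less than $q/2$,
\begin{equation}\label{eq:gap}
u_i(a_i)>u_i(h)-q/2\qquad\text{for every agent $i$ and every allocated house $h$.}
\end{equation}
Only $4q<n$ houses are not option houses, so some option house is allocated.
Each checker then has a unique favorite among the allocated houses, and by \eqref{eq:gap} she receives it.
In particular, no two checkers have the same favorite.

First, we claim that for every $j$ there is a level at which \emph{each} checker $(j,\tau)$ owns an allocated house.
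Some house of group $j$ is allocated, since otherwise the allocated option house of highest rank would be the favorite of all $\binom k3\ge4$ checkers $(j,\tau)$.
Let $\ell^*$ be the highest level of an allocated house of group $j$, and let $o^*$ have the highest rank among the allocated houses of that group and level.
Then $o^*$ is the favorite of its owner.
If another checker $(j,\tau)$ owned no allocated house of level $\ell^*$, then $o^*$ would be her favorite too, because $2\ell^*>2\ell+1$ for all $\ell<\ell^*$.
This proves the claim.

Next, let $X$ be the union of $\Gamma(o)$ over all allocated option houses $o$.
We claim that $|X|<q/2$.
Fix $x\in X$, and let $o$ have the highest rank among the allocated option houses with $x\in\Gamma(o)$.
To the twins of $x$, every allocated house other than $o$ and their top houses is worth at least $q-1$ less than $o$.
At least one twin does not receive $o$, so by \eqref{eq:gap} she receives a top house of $x$.
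The twins value both of their top houses at least $q$ above all other houses, so by \eqref{eq:gap} the second twin receives the other top house.
The twin with the worse house then needs a subsidy of at least $1$.
Summing over $x\in X$ gives $|X|<q/2$.

By (P1) and (P2), some $f_j$ is injective on $L(X)$.
By the first claim, there is a single vector $T$ such that for every triple $\tau$, some house $(j,\tau,T,y^\tau)$ is allocated.
For $b\in\tau$, we have $y^\tau_b\in L(X)$ and $f_j(y^\tau_b)=T_b$.
Injectivity implies that $y^\tau_b$ does not depend on $\tau$; call it $w_b$.
Every clause lies within some triple of blocks and every $y^\tau$ is valid, so $(w_1,\dots,w_k)$ satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Suppose that an algorithm as in (a) or (b) exists, and let $d\ge1$ bound the degree of the polynomial in its running time.
Let $\theta$ be the constant in the randomized ETH, and fix $k\ge4$ with $7d/k<\theta$.
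Given $\varphi$, with $\nu$ a sufficiently large multiple of $k^2$, apply Proposition~\ref{prop:eth} with the value of $q$ specified below.
If an instance is produced, run the algorithm on it.
Accept exactly when this yields an envy-free outcome with total subsidy less than $q/2$.
An unsatisfiable formula is accepted with probability at most $1/8$.

For (a), take $q=2^{\nu/k^2}$.
Then $\log n\ge\nu/k^2$, and for large $\nu$ the ratio is at most $n/(k^6\log n)\le n/(k^4\nu)$.
For (b), let the ratio be at most $Kn^{1-\beta}$ for an integer $K\ge1$, and take the least power of two $q$ with $q^\beta\ge Kk^4\nu$.
For large $\nu$ we have $q\le2^{\nu/k^2}$.
Moreover, $n^\beta=\Theta(\nu)$, and the ratio is again at most $n/(k^4\nu)$.

In both cases, if $\varphi$ is satisfiable, then with probability at least $2/3$ the algorithm returns an envy-free outcome with total subsidy at most
\[
\frac{n}{k^4\nu}\cdot2\nu=\frac{2n}{k^4}<\frac q2.
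\]
We have decided satisfiability in time $2^{7d\nu/k+o(\nu)}=O(2^{\theta\nu})$, a contradiction.
\end{proof}

\subsection{NP-Hardness}

The preceding reduction takes exponential time, and it uses large utilities and many spare houses.
All three features can be avoided at the cost of a factor $n^\varepsilon$ in the gap.

\begin{theorem}\label{thm:np}
For every fixed $\varepsilon\in(0,1)$, it is \emph{NP}-hard to distinguish instances with $\OPT\le n^\varepsilon$ from instances with $\OPT\ge(1-\varepsilon)n$, even if all utilities lie in $\{0,1,2,3\}$ and $m\le(1+\varepsilon)n$.
Under the same restrictions, it is \emph{NP}-hard to achieve ratio $n^{1-\varepsilon}$.
\end{theorem}

The reduction passes through circuits.
A \emph{monotone circuit} $C$ is a directed acyclic graph whose sources are \emph{inputs} and whose other nodes are AND or OR gates, with one node designated as the output.
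Its arcs are called \emph{wires}, and its \emph{size} is the number of nodes plus the number of wires.
It \emph{accepts} a set $X$ of inputs if the output is true when exactly the inputs in $X$ are true.
Let $\mu(C)$ be the minimum size of an accepted set.
Our first step is to express this quantity as a subsidy.

\begin{lemma}\label{lem:gadget}
Let $C$ be a monotone circuit of size $\sigma$ with $M$ inputs, and let $W$ be a positive integer.
In time polynomial in $\sigma$ and $W$, one can construct an instance with utilities in $\{0,1,2,3\}$ such that $n=3\sigma+WM$, $0\le m-n<2\sigma$, and
\[
W\mu(C)\le\OPT\le(W+1)\mu(C).
\]
\end{lemma}

\begin{proof}
We use five classes of houses.
\begin{itemize}
\item \textbf{Special houses.} There are $2\sigma$ of these.
\item \textbf{Wire houses.} There is a house $h_e$ for each wire $e$.
\item \textbf{Gate houses.} An AND gate has one house, associated with all of its incoming wires.
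An OR gate has a separate house associated with each incoming wire.
Let $g(e)$ be the gate house associated with wire $e$.
\item \textbf{Input houses.} Each input has $W+1$ houses.
\item \textbf{Default houses.} There are $\sigma$ of these.
\end{itemize}
There is one agent for each node and each wire, and we identify her with that node or wire.
In addition, there are $2\sigma$ \emph{special agents}, and $W$ \emph{followers} of each input.
Table~\ref{tab:utilities} gives the utilities.
If $C$ has $E$ wires, then $0\le m-n\le2E+M<2\sigma$.

\begin{table}[htb]
\centering
\small
\begin{tabular}{lccccc}
\toprule
Agent & Special house & Wire house $h_f$ & Gate house $b$ & House of input $y$ & Default\\
\midrule
Special & $3$ & $0$ & $0$ & $0$ & $0$\\
Follower of $x$ & $1$ & $1$ & $1$ & $1$ if $y=x$ & $1$\\
Wire $e$ & $0$ & $3$ if $f=e$ & $2$ if $b=g(e)$ & $0$ & $1$\\
Node $v$ & $2$ if $v$ is the output & $2$ if $f$ leaves $v$ & $2$ if $b$ belongs to $v$ & $1$ if $y=v$ & $1$\\
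\bottomrule
\end{tabular}
\caption{Utilities in Lemma~\ref{lem:gadget}. An entry is $0$ when its condition fails.}
\label{tab:utilities}
\end{table}

\emph{Upper bound.}
Evaluate $C$ on an accepted set $X$ of size $\mu(C)$, and call a wire true if the node that it leaves is true.
Give the special houses to the special agents, and give each follower a house of her input.
A true input receives its remaining input house, and a true wire $e$ receives $h_e$.
A true gate receives one of its gate houses whose associated wires are all true.
False nodes and false wires receive default houses.
The houses of the inputs in $X$ carry subsidy $1$ and all other houses carry none, for a total of $(W+1)\mu(C)$.

Special agents and true wires have payoff $3$, and no house with its subsidy is worth more to them.
The same holds, with payoff $2$, for true nodes and for followers of true inputs.
Every other agent has payoff $1$ and has utility $0$ for all subsidized houses, so she could only envy the holder of a house that she values at $2$ or more.
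A follower has no such house.
For a false wire $e$, neither $h_e$ nor $g(e)$ is allocated.
A false node is not the output, and neither its gate houses nor the houses of its outgoing wires are allocated.
The outcome is therefore envy-free.

\medskip
\emph{Lower bound.}
Consider any envy-free outcome.
Suppose that some house carries a subsidy of at least $2$, or that some house other than an input house carries at least $1$.
Then every follower needs a payoff of at least $2$, and hence a subsidy of at least $1$.
The total is at least $WM\ge W\mu(C)$.
We may therefore assume that input houses carry less than $2$ and all other houses carry less than $1$.
In particular, an agent who receives a default house, or a house that she values at $0$, has payoff less than $2$.

Let $X$ be the set of inputs that have a house carrying a subsidy of at least $1$.
Every follower of an input in $X$ needs a subsidy of at least $1$, so it suffices to show that $C$ accepts $X$.
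We make three observations.
\begin{enumerate}
\item[(i)] Since $m-n<2\sigma$, some special house is allocated.
Every special agent then needs a payoff of at least $3$, so the special agents receive all the special houses.
Moreover, the output node has payoff at least $2$.
(This way of forcing houses to be used is taken from \citet{choo2024}.)
\item[(ii)] If $h_e$ is allocated, then $e$ receives it, because every other house would give her a payoff less than $3$.
\item[(iii)] If an agent other than $e$ receives $g(e)$, then $e$ needs a payoff of at least $2$, so she receives $h_e$.
Consequently, the node that $e$ leaves has payoff at least $2$.
\end{enumerate}
We show, by induction in topological order, that every node $v$ with payoff at least $2$ is true under $X$.
By (i) and (ii), $v$ receives neither a special house nor a wire house.
If $v$ is an input, it must therefore receive one of its input houses with a subsidy of at least $1$, so $v\in X$.
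If $v$ is a gate, it must receive one of its gate houses.
By (iii) and the induction hypothesis, all wires associated with that house are true, so $v$ is true.
By (i), this applies to the output.
\end{proof}

It remains to construct circuits with a large gap in $\mu$.
We replace the random sets $\Gamma(w)$ of the previous subsection by an explicit extractor.
The next statement is Theorem~1.5 of \citet{guv2009}, with error $1/\nu$ and output length equal to half of the min-entropy.

\begin{lemma}[\citealp{guv2009}]\label{lem:guv}
There is an absolute integer constant $\kappa\ge1$ with the following property.
For every $\nu\ge2$ and every power of two $q$ with $2\le q\le2^{\nu/2}$, there is a map $\mathrm{Ext}\colon\{0,1\}^\nu\times[D]\to[q]$ with $D\le\nu^\kappa$, computable uniformly in time polynomial in $\nu$, such that for every $S\subseteq\{0,1\}^\nu$ with $|S|\ge q^2$, the image of the uniform distribution on $S\times[D]$ is within total variation distance $1/\nu$ of the uniform distribution on $[q]$.
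\end{lemma}

\begin{lemma}\label{lem:circuit}
Fix a rational $\delta\in(0,1)$.
Given a 3-CNF formula $\varphi$ with $\nu$ variables, one can construct in polynomial time a monotone circuit $C$ with $M\ge\nu$ inputs and size at most $M^{1+\delta}$, such that $\mu(C)\le M^\delta$ if $\varphi$ is satisfiable, and $\mu(C)\ge(1-\delta)M$ otherwise.
\end{lemma}

\begin{proof}
Let $q$ be the least power of two with $q^\delta\ge\nu^{\kappa+1}$.
Taking $\nu$ large, we have $\nu\le q\le2^{\nu/2}$.
Identify an assignment with an integer $w\in\{0,\dots,2^\nu-1\}$, where variable $j$ is the bit of weight $2^{j-1}$.
Put $\Gamma(w)=\{\mathrm{Ext}(w,y):y\in[D]\}$ and $L(X)=\{w:\Gamma(w)\subseteq X\}$.
Since $\mathrm{Ext}$ maps $L(X)\times[D]$ into $X$, Lemma~\ref{lem:guv} gives
\begin{equation}\label{eq:list}
|X|<(1-1/\nu)q\quad\Longrightarrow\quad|L(X)|<q^2.
\end{equation}
We first build a circuit $C_1$ with input set $[q]$, temporarily allowing the constants $0$ and $1$.
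On input $X$, it grows assignments bit by bit, keeps those in $L(X)$, and stores them according to their residues modulo a prime.

\medskip
\emph{Construction.}
Let $\code w\in\{0,1\}^{2\nu}$ list the truth values of all $2\nu$ literals under $w$, and let $\mathbf0$ be the all-zero vector, which encodes no assignment.
We use three monotone operations on vectors $z\in\{0,1\}^{2\nu}$.
\begin{itemize}
\item The map $\pi_j$ exchanges the two coordinates of variable $j$.
Thus $\pi_j(\mathbf0)=\mathbf0$, and $\pi_j(\code w)=\code{w+2^{j-1}}$ for $w<2^{j-1}$.
\item The formula $\Phi(z)$ is $\varphi$ with each literal replaced by its coordinate.
Thus $\Phi(\mathbf0)=0$ and $\Phi(\code w)=\varphi(w)$.
\item For $x\in[q]$, the predicate ``$x\notin\Gamma(w)$'' has a Boolean circuit constructible in time polynomial in $\nu$.
Pushing its negations to the variables gives a monotone circuit $G_x$ such that $G_x(\code w)=1$ exactly when $x\notin\Gamma(w)$.
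Let $F(z)$ be obtained by taking the AND of each coordinate of $z$ with
\[
\bigwedge_{x\in[q]}\bigl(G_x(z)\vee[x\in X]\bigr),
\]
where $[x\in X]$ is the value of input $x$.
Thus $F(\mathbf0)=\mathbf0$, while $F(\code w)$ equals $\code w$ if $w\in L(X)$ and $\mathbf0$ otherwise.
\end{itemize}
For each of the first $\nu q^4$ primes $p$ and each $y\in\mathbb Z_p$, let $R_{p,0,y}$ be $\code0$ if $y=0$ and $\mathbf0$ otherwise.
For $j\in[\nu]$, define
\[
R_{p,j,y}=R_{p,j-1,y}\vee F\bigl(\pi_j(R_{p,j-1,\,y-2^{j-1}})\bigr),
\]
where the OR is coordinatewise and the last index is taken modulo $p$.
The output of $C_1$ is
\[
\bigwedge_p\ \bigvee_{y\in\mathbb Z_p}\Phi(R_{p,\nu,y}).
\]
As $\nu\le q$, all these primes are bounded by a fixed polynomial in $q$.
So are the size of $C_1$ and the time to construct it, and these polynomials do not depend on $\delta$.

\medskip
\emph{Completeness.}
Let $w$ satisfy $\varphi$, write $w^{(j)}=w\bmod2^j$, and take $X=\bigcup_{j\in[\nu]}\Gamma(w^{(j)})$.
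Then $1\le|X|\le\nu^{\kappa+1}\le q^\delta$.
For each $p$, induction on $j$ gives $R_{p,j,w^{(j)}}\ge\code{w^{(j)}}$ coordinatewise.
Indeed, if bit $j$ of $w$ is $0$, we use the first term of the recurrence.
If it is $1$, we use the second term, together with monotonicity and $w^{(j)}\in L(X)$.
Taking $j=\nu$ shows that $C_1$ accepts $X$.

\medskip
\emph{Soundness.}
Let $\varphi$ be unsatisfiable and $|X|<(1-1/\nu)q$.
By \eqref{eq:list}, the set $L(X)\cup\{0\}$ has fewer than $q^4$ pairs of distinct elements.
The difference of each pair has fewer than $\nu$ prime divisors.
Hence, for one of our primes $p$, the elements of $L(X)\cup\{0\}$ are distinct modulo $p$.
Define
\[
A_0=\{0\},\qquad A_j=A_{j-1}\cup\bigl((A_{j-1}+2^{j-1})\cap L(X)\bigr).
\]
The elements of $A_j$ are less than $2^j$ and lie in $L(X)\cup\{0\}$.
We claim that $R_{p,j,y}=\code w$ if $A_j$ has an element $w$ congruent to $y$, and that $R_{p,j,y}=\mathbf0$ if it has none.
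This holds for $j=0$.
If it holds for $j-1$, then the first term of the recurrence encodes the element of $A_{j-1}$ congruent to $y$, and the second encodes the element of $A_j\setminus A_{j-1}$ congruent to $y$; each term is $\mathbf0$ if there is no such element.
By the choice of $p$, at most one of the two elements exists, and the claim follows.
Since $\Phi$ vanishes on $\mathbf0$ and on every $\code w$, the circuit rejects $X$.

\medskip
\emph{Removing constants and reducing the relative size.}
Replace the constant $1$ by the OR of all inputs, and $0$ by their AND.
The new circuit rejects $\emptyset$, accepts $[q]$, and agrees with the old one on all other sets.
We now have a monotone circuit $C_1$ of size at most $q^\gamma$, for an absolute integer constant $\gamma$, with $\mu(C_1)\le q^\delta$ if $\varphi$ is satisfiable and $\mu(C_1)\ge(1-1/\nu)q$ otherwise.

Obtain $C_{i+1}$ from $C_i$ by replacing each input with the output of a fresh copy of $C_1$.
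The copies have disjoint inputs, so $\mu(C_{i+1})=\mu(C_i)\mu(C_1)$.
Let $C=C_t$, where $t=\lceil\gamma/\delta\rceil$.
This circuit has $M=q^t$ inputs and consists of $1+q+\dots+q^{t-1}\le q^t$ copies of $C_1$, so its size is at most $q^{t+\gamma}\le M^{1+\delta}$.
If $\varphi$ is satisfiable, then $\mu(C)\le M^\delta$.
Otherwise $\mu(C)\ge(1-1/\nu)^tM\ge(1-\delta)M$, as we may assume $\nu\ge t/\delta$.
\end{proof}

The theorem now follows by choosing $W$ so that almost all agents are followers.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Fix a positive rational $\delta\le\varepsilon/3$.
Apply Lemma~\ref{lem:circuit} to a 3-CNF formula $\varphi$, and then Lemma~\ref{lem:gadget} with $W=\lceil3\sigma/(\delta M)\rceil$.
We have $3\sigma\le\delta WM\le\delta n$.
It follows that $m-n<2\sigma\le\varepsilon n$ and $WM\ge(1-\delta)n$.
If $\varphi$ is unsatisfiable, then
\[
\OPT\ge(1-\delta)WM\ge(1-\delta)^2n\ge(1-\varepsilon)n.
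\]
If $\varphi$ is satisfiable and $\nu$, hence $M$, is large enough, then
\[
\OPT\le(W+1)M^\delta\le(3M^\delta/\delta+2)M^\delta\le M^{3\delta}\le n^\varepsilon.
\]
For the last assertion, apply this reduction with $\varepsilon/2$ in place of $\varepsilon$.
An algorithm with ratio $n^{1-\varepsilon}$ separates the two cases, because $n^{1-\varepsilon}\cdot n^{\varepsilon/2}<(1-\varepsilon/2)n$ for large $n$.
\end{proof}

\section{Approximation Algorithm}

We now match both parts of Theorem~\ref{thm:eth}, with no restriction on the utilities or on the number of houses.

\begin{theorem}\label{thm:algorithm}
Given an instance and an integer $r\in[n]$, an envy-free outcome with total subsidy at most $(18n/r)\cdot\OPT$ can be computed deterministically in time $8^r$ times a polynomial in the input length.
\end{theorem}

For any constant $c>0$, taking $r=\lceil18c\log n\rceil$ gives ratio $\max\{1,n/(c\log n)\}$ in polynomial time.
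(If this value of $r$ exceeds $n$, then $n$ is bounded by a constant, and we can find an optimal outcome by solving a linear program for each allocation.)
Taking $r=\lceil n^\beta\rceil$ gives ratio $18n^{1-\beta}$ in time $2^{O(n^\beta)}$ times a polynomial.

The main ingredient is that constraints on \emph{individual} subsidies are tractable, although a constraint on their sum is not.
The case of the next lemma in which every $S_i$ equals $\{0\}$ is the result of \citet{gan2019}, whose argument we adapt.

\begin{lemma}\label{lem:menus}
Given an instance and, for each agent $i$, an explicitly listed nonempty finite set $S_i$ of nonnegative rationals, one can in polynomial time find an envy-free outcome with $s_i\in S_i$ for all $i$, or determine that none exists.
\end{lemma}

\begin{proof}
Call such an outcome \emph{feasible}.
In a feasible outcome, the payoff of agent $i$ lies in the set $V_i=\{u_i(h)+s:h\in H,\ s\in S_i\}$.
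We maintain numbers $t_i\in V_i$ such that every feasible outcome gives each agent $i$ a payoff of at most $t_i$.
Initially, $t_i=\max V_i$.

In each round, form a bipartite graph in which agent $i$ is adjacent to house $h$ if
\[
t_i-u_i(h)\in S_i\qquad\text{and}\qquad t_i-u_i(h)\le t_j-u_j(h)\ \text{ for all }j\in N.
\]
If some matching $\mathbf a$ covers all agents, return it with the subsidies $s_i=t_i-u_i(a_i)$.
This outcome is feasible, since each agent $j$ has payoff $t_j\ge u_j(a_i)+s_i$ for all $i$.

Otherwise, find an inclusion-minimal set $Z$ of agents that no matching covers.
This takes polynomial time: starting from $N$, delete agents for as long as the remaining set cannot be covered.
Let $(\mathbf a^*,\mathbf s^*)$ be any feasible outcome, with payoffs $t^*_i\le t_i$.
We claim that $t^*_i<t_i$ for all $i\in Z$.
Suppose instead that $A=\{i\in Z:t_i^*=t_i\}$ is nonempty.
For $i\in A$ and $j\in N$, envy-freeness gives
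\[
t_j-u_j(a_i^*)\ \ge\ t_j^*-u_j(a_i^*)\ \ge\ s_i^*\ =\ t_i-u_i(a_i^*).
\]
Hence $i$ is adjacent to $a_i^*$.
For $j\in Z\setminus A$, the first inequality is strict, so $j$ is not adjacent to $a_i^*$.
By minimality, the agents of $Z\setminus A$ can be matched, and none of them uses a house $a_i^*$ with $i\in A$.
Adding the pairs $(i,a_i^*)$ for $i\in A$ covers $Z$, a contradiction.

We may therefore pick any $i\in Z$ and lower $t_i$ to the next smaller element of $V_i$.
If there is no such element, no feasible outcome exists.
The procedure ends within $m\sum_i|S_i|$ rounds.
\end{proof}

To keep the sets $S_i$ small, we will round the utilities.
The next lemma removes the envy that rounding creates.
It uses a standard reassignment argument; compare \citet{brustle2020}.

\begin{lemma}\label{lem:repair}
Given an $\eta$-envy-free outcome $(\mathbf a,\mathbf s)$, one can compute in polynomial time an envy-free outcome with total subsidy at most $\sum_is_i+n^2\eta$.
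\end{lemma}

\begin{proof}
Restrict attention to the $n$ allocated houses.
Let $p(h)$ be the subsidy carried by $h$, and put $v_i(h)=u_i(h)+p(h)$.
Compute an allocation $\mathbf a'$ of these houses that maximizes $\sum_iv_i(a'_i)$, and let $d_i=\max_hv_i(h)-v_i(a_i')\ge0$.
Then
\[
\sum_id_i\le\sum_i\Bigl(\max_hv_i(h)-v_i(a_i)\Bigr)\le n\eta.
\]
Apply Lemma~\ref{lem:hs} to $\mathbf a'$ with the utilities $v_i$.
Every arc leaving $i$ has weight at most $d_i$, so the resulting subsidies satisfy $s_i'\le n\eta$.
Giving each agent $i$ the house $a_i'$ and the subsidy $p(a_i')+s_i'$ is envy-free for the original utilities, and has the required total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We use the following observation twice.
If all utilities are integer multiples of some $\eta>0$, then rounding every subsidy down to a multiple of $\eta$ preserves envy-freeness.
Indeed, it rounds down both sides of each envy-freeness inequality.

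Scale the utilities to be integers, and let $U$ be the largest.
By the observation and Lemma~\ref{lem:hs}, $\OPT$ is an integer between $0$ and $n^2U$.
Lemma~\ref{lem:menus} with all $S_i=\{0\}$ handles the case $\OPT=0$, so assume that $\OPT\ge1$.
Partition the agents into $r$ nonempty groups, each of size at most $\lceil n/r\rceil\le2n/r$.
For every power of two $B$ with $1\le B\le2n^2U$, and every vector $(k_1,\dots,k_r)$ of nonnegative integers with sum at most $2r$, do the following.
\begin{enumerate}
\item Put $\eta=B/n^2$, and round every utility down to a multiple of $\eta$.
An outcome that is envy-free for either the original or the rounded utilities is $\eta$-envy-free for the other.
\item For each agent $i$ in group $g$, let $S_i$ consist of the multiples of $\eta$ in $[0,2Bk_g/r]$.
Apply Lemma~\ref{lem:menus} with the rounded utilities.
\item If an outcome is found, use Lemma~\ref{lem:repair} to make it envy-free for the original utilities.
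\end{enumerate}
Return the cheapest outcome obtained in Step~3.
There are polynomially many values of $B$ and $\binom{3r}r\le8^r$ vectors, and $|S_i|\le4n^2+1$.
This gives the claimed running time.

For the ratio, consider the value of $B$ with $\OPT\le B<2\,\OPT$.
An optimal outcome is $\eta$-envy-free for the rounded utilities.
By Lemma~\ref{lem:repair} and the observation, the rounded instance therefore has an envy-free outcome whose subsidies are multiples of $\eta$ and sum to at most $\OPT+n^2\eta\le2B$.
Let $b_g$ be the largest subsidy that this outcome pays in group $g$, and take $k_g=\lceil rb_g/(2B)\rceil$.
Since $\sum_gb_g\le2B$, we have $\sum_gk_g\le2r$.
This vector is thus tried, and Step~2 succeeds for it.
The outcome found in that step has total subsidy at most
\[
\frac{2n}r\sum_{g=1}^r\frac{2Bk_g}r\le\frac{8nB}r.
\]
Step~3 adds at most $n^2\eta=B$.
The final total is at most $9nB/r\le(18n/r)\cdot\OPT$.
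\end{proof}

\section{Conclusion}

Under the randomized ETH, the best polynomial-time approximation ratio for the minimum subsidy in envy-free house allocation has order $n/\log n$.
Under P $\ne$ NP, the exponent of $n$ in this ratio cannot be lowered, even for utilities in $\{0,1,2,3\}$.

Our tight lower bound uses randomness and many distinct utility values, and it would be interesting to know whether either can be dispensed with.
The best ratio for utilities in $\{0,1\}$ or $\{0,1,2\}$ also remains open.
Finally, since the problem is tractable when $m-n$ is constant \citep{choo2024}, one may ask whether a ratio of $O(m-n+1)$ can be achieved in polynomial time.

\end{document}
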